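# Separator Facets of the Connected Subgraph Polytope: A Proof by Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connectedness of a labeling in a random field can be enforced by linear inequalities associated with vertex separators. Nowozin and Lampert proved that every essential separator gives a facet of the connected subgraph polytope. We give a short, self-contained proof for all connected graphs. It rests on one observation: every nonempty vertex set is met in exactly one vertex by a connected set that satisfies the inequality with equality. A path or a union of two paths suffices. The proof needs no graph decomposition, spanning trees, lifting, induction, or counting of points. We also prove the accompanying separation theorem, using fewer than $|V|$ max-flow computations.

**Key words.** connected subgraph polytope, vertex separators, facets, Markov random fields

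**AMS subject classifications.** 90C57, 90C35, 90C27

## 1. Introduction.

Let $G=(V,E)$ be the graph of a random field with binary labels $\boldsymbol y\in\{0,1\}^V$. In object segmentation one often wants the foreground $\{k:y_k=1\}$ to be connected. If two foreground vertices $i$ and $j$ are separated in $G$ by a set $S$, then $S$ must contain a foreground vertex too. This requirement is linear:

$$y_i+y_j-\sum_{k\in S}y_k\le 1. \tag{1.1}$$

**Strength of the relaxation.** Nowozin and Lampert [7] add these inequalities to the linear programming relaxation of maximum a posteriori inference. Their main structural result [7, Theorem 2.7] says that, when $S$ is minimal under inclusion, (1.1) defines a facet of the convex hull of all connected labelings. This is the theorem we reprove.

**Idea of the proof.** The connected labelings that satisfy (1.1) with equality must be shown to span $\mathbb R^V$. Equivalently, no vector $\boldsymbol c\neq\boldsymbol 0$ may be orthogonal to all of them. Given $\boldsymbol c$, we use a shortest path to its support to find one such labeling that selects exactly one nonzero entry of $\boldsymbol c$. The inner product is then that entry.

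### 1.1. Related work.

The proof in [7, Appendix A] partitions the graph into $S$, the two components of $G-S$ containing $i$ and $j$, and further pieces assigned to the vertices of $S$. It grows spanning trees in the parts to produce affinely independent points, and then counts these points.

Wang, Buchanan, and Butenko [8] study the polytope by means of lifting and show that (1.1) defines a facet if and only if $S$ is minimal. Moura, Yaman, and Leus [6, Theorem 4] treat a larger class of inequalities. They construct a nested family of trees, one for each vertex, and determine the coefficients of a containing face by induction on tree height.

Closest to the sets used here are those of Miyazawa, Moura, Ota, and Wakabayashi [5, section 3], who study balanced connected partitions. To each vertex they attach a smallest connected subgraph that either lies on one side of the separator or contains both terminals and exactly one separator vertex. Our sets are of the same two types.

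Testing a face against an unknown linear equation is the standard indirect method for facet proofs [9, Chapter 9]. It is also well known that each vertex of a minimal separator lies on a path between the terminals that avoids the rest of the separator; see, for example, [1, Corollary 1]. Our contribution is to choose a single set *after* the unknown equation is given, using only its support. There is then no family of $|V|$ sets to construct and order, and no coefficients to compute.

The separation algorithm combines known ideas. Vertex splitting is classical [3] and is used in [7]. Fixing one terminal at a vertex of largest value is a device used by Fischetti, Salazar González, and Toth [2] for the generalized traveling salesman problem.

Section 2 states the results and treats separation, and section 3 concludes. The polyhedral proofs are in Appendix A.

## 2. Connected subgraph polytope.

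Throughout, $G=(V,E)$ is a finite, simple, connected, undirected graph and $n=|V|$. A set $T\subseteq V$ is *connected* if it is empty or induces a connected subgraph. Its indicator vector is $\chi^T$, and $y(T)=\sum_{k\in T}y_k$. We identify a path with its vertex set and allow paths consisting of one vertex.

**Definition 2.1 (connected subgraph polytope).** *Put $C=\{\chi^T:T\subseteq V\text{ is connected}\}$. The* connected subgraph polytope *of $G$ is $Z=\operatorname{conv}(C)$.*

An inequality is *facet-defining* if it holds on $Z$ and the points of $Z$ attaining equality form a set of dimension $\dim(Z)-1$.

**Definition 2.2 (vertex-separator set).** *Let $i,j$ be distinct nonadjacent vertices. A set $S\subseteq V\setminus\{i,j\}$ is a* separator *for $i,j$ if it meets every path from $i$ to $j$. It is* essential *if none of its proper subsets is a separator for $i,j$. We write $\mathcal S(i,j)$ for the family of separators and $\bar{\mathcal S}(i,j)$ for the essential ones.*

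Every separator is nonempty because $G$ is connected. On binary vectors, the separator inequalities express connectedness exactly.

**Theorem 2.3 (see [7, Theorem 2.6]).** *A vector $\boldsymbol y\in\{0,1\}^V$ lies in $C$ if and only if it satisfies (1.1) for all distinct nonadjacent $i,j$ and all $S\in\mathcal S(i,j)$.*

The main theorem concerns the strength of the individual inequalities.

**Theorem 2.4 (see [7, Theorem 2.7]).** *For all distinct nonadjacent $i,j\in V$ and every $S\in\bar{\mathcal S}(i,j)$, inequality (1.1) is facet-defining for $Z$.*

Both theorems are proved in Appendix A. The proof of Theorem 2.4 uses only the definitions and elementary linear algebra.

There may be exponentially many of these facets, so a cutting plane method needs an efficient way to find a violated one. The following form of [7, Theorem 2.8] uses one flow computation per vertex, where the original uses one per pair of vertices.

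**Theorem 2.5 (polynomial-time separation).** *Given a rational $\boldsymbol y\in[0,1]^V$, one can find a most violated inequality among those of Theorem 2.4, or determine that none is violated, with at most $n-1$ max-flow computations and $O(n^4)$ arithmetic operations in total.*

*Proof.* Choose $r\in V$ with $y_r$ largest. Suppose that (1.1) is violated for $(i,j,S)$. Then

$$y(S)<y_i+y_j-1\le y_r,$$

so $r\notin S$. At least one of $i,j$, say $j$, lies outside the component of $r$ in $G-S$. Thus $S\in\mathcal S(r,j)$, and the inequality for $(r,j,S)$ is violated at least as much. It therefore suffices to minimize $y(S)$ over $\mathcal S(r,j)$ for each $j\ne r$ not adjacent to $r$.

Replace each vertex $k$ by an arc $k^-\to k^+$ of capacity $y_k$. Replace each edge $\{u,v\}$ by arcs $u^+\to v^-$ and $v^+\to u^-$ of infinite capacity. Take $r^+$ as the source and $j^-$ as the sink. A cut of finite capacity consists of arcs $k^-\to k^+$ with $k\ne r,j$, and these vertices $k$ form a separator whose weight is the capacity of the cut. Conversely, deleting the arcs of a separator $S$ destroys all source-to-sink paths, so some cut has capacity at most $y(S)$. Hence a minimum cut gives a separator of minimum weight. A maximum flow and a minimum cut in a network with $N$ nodes can be found in $O(N^3)$ operations [4], and here $N=2n$.

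If none of the resulting inequalities is violated, then no inequality (1.1) is violated. Otherwise take a most violated one. Scan its separator once, discarding a vertex whenever the remaining set is still a separator. This takes at most $n$ graph searches and leaves an essential separator. Since $\boldsymbol y\ge\boldsymbol 0$, the violation does not decrease. ∎

## 3. Conclusions.

The facet theorem of Nowozin and Lampert reduces to the fact that a shortest path to a set meets that set only once. Minimality of the separator is used in one step, to route a path from $i$ to $j$ through a prescribed separator vertex and no other. The components of $G-S$ that contain neither terminal need no separate treatment.

## Appendix A. Proofs.

*Proof of Theorem 2.3.* A binary vector violates (1.1) exactly when it selects $i$ and $j$ and no vertex of $S$. A connected set cannot do this. If $T$ is not connected, choose $i,j$ in different components of the subgraph it induces. Then $S=V\setminus T$ is a separator for $i,j$, and $\chi^T$ violates (1.1). ∎

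*Proof of Theorem 2.4.* The inequality is valid because a connected set containing $i$ and $j$ meets $S$. Call a connected set $T$ *tight* if $\chi^T$ attains equality, that is, if

$$|T\cap\{i,j\}|-|T\cap S|=1.$$

Let $\boldsymbol c\in\mathbb R^V$ be nonzero, and let $W=\{k:c_k\neq0\}$. We find a tight set $T$ with $|T\cap W|=1$.

1. *Suppose that $G-S$ contains a path from $\{i,j\}$ to $W$.* Let $T$ be a shortest such path. It has exactly one vertex in $W$. It avoids $S$, so it contains exactly one of $i,j$ and is tight.

2. *Suppose that it does not.* Since $G$ is connected and $S\ne\emptyset$, there is a shortest path $Q$ in $G$ from $S$ to $W$. It has exactly one vertex in $W$ and exactly one vertex $s$ in $S$; these may coincide. As $S$ is essential, some path $P$ from $i$ to $j$ avoids $S\setminus\{s\}$, and so $P\cap S=\{s\}$. Every vertex of $P\setminus\{s\}$ is joined to $i$ or $j$ in $G-S$, and hence is not in $W$. Thus $T=P\cup Q$ meets $W$ exactly once. It is connected, contains $i$ and $j$, and meets $S$ only in $s$, so it is tight.

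In both cases $\boldsymbol c^\top\chi^T\neq0$. Since $\boldsymbol c\ne\boldsymbol 0$ was arbitrary, the indicator vectors of tight sets span $\mathbb R^V$. The face defined by (1.1) therefore contains $n$ linearly independent points. It lies in a hyperplane, so its dimension is $n-1$. The point $\boldsymbol 0\in Z$ lies outside that hyperplane, so $\dim(Z)=n$ and the face is a facet. ∎
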